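# A short proof of set-valued duality and dual attainment for multiple objective linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the duality theorem of Heyde, Löhne and Tammer for multiple objective linear programs with the componentwise order. The theorem identifies the weakly minimal points of the upper image with the weakly maximal points of a union of dual hyperplanes, and shows that the dual solutions which are vertices suffice. The proof uses a minimally infeasible system of inequalities and the maximum of finitely many numbers. It presupposes Gaussian elimination, but neither scalar duality, nor separation, nor the facial structure of polyhedra. The same argument gives the lattice form of the theorem: strong duality if at least one of the two problems is feasible, and dual attainment in vertices if both are.

## 1 Introduction

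Dual problems for multiple objective linear programs have a long history; early contributions include Kornbluth [10] and Isermann [8]. Heyde, Löhne and Tammer [7] proposed a dual whose feasible set is a polyhedron and whose objective values are hyperplanes. Their main result is strong duality with dual attainment in vertices. It is stated first for weakly minimal and weakly maximal points [7, Theorems 5 and 13] and then in a complete lattice [7, Theorems 19 and 20]. We prove all four statements under their original assumptions.

The proof in [7] applies scalar duality to two families of linear programs. It then matches the faces of the upper image with dual solutions, and its facets with dual vertices. Three further lemmas identify the lattice supremum. A book treatment of the theory is Löhne [11]. The related geometric duality of Heyde and Löhne [6] was reproved by Luc [14] and Löhne [12] using polarity of polyhedra. The closest and most direct argument known to us is that of Hamel, Löhne and Rudloff [5, Proposition 4.2]. They move along a fixed direction to the boundary of the upper image, as in the scalarization of [3, 15], and obtain a dual hyperplane there from scalar duality. To reach a vertex on this route one also needs the theorem that a scalar optimum is attained in a vertex.

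The present proof simplifies two things. First, one elementary lemma produces a dual feasible point, shows that it is a vertex, and shows that only finitely many such points occur. It replaces both scalar theorems and the theory of faces. Secondly, the weakly minimal and weakly maximal sets in the theorem need no separate treatment. Each meets every line with direction $(1,\dots,1)^T$ at most once, and each contains a fixed set that meets every such line. Hence they all coincide. This also covers the closures that occur in the lattice.

The elementary lemma (Lemma 2) is classical, see Fan [2]. Its proof below adapts an argument of Conforti, Di Summa and Zambelli [1], presented by von Stengel [16, Section 10]. The link between minimally infeasible systems and vertices is due to Gleeson and Ryan [4], and Lemma 3(a) is a form of the classical description of a projected polyhedron, see e.g. Kohler [9]. Our contribution is the short derivation of the whole theorem from these ideas by means of Lemma 4.

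Section 2 contains the proof, which relies on no cited result. Section 3 translates the result into the lattice, and Section 4 illustrates the construction with a small portfolio problem.

## 2 Duality results

For vectors, $\le$ and $<$ are understood in every component. We write $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{bd}$ for closure, interior and boundary, and put $k:=(1,\dots,1)^T\in\mathbb R^q$. The sets of *weakly minimal* and *weakly maximal* points of $\mathcal S\subseteq\mathbb R^q$ are

$$\operatorname{Min}\mathcal S:=\{y\in\mathcal S\mid \text{no } y'\in\mathcal S \text{ satisfies } y'<y\},\qquad \operatorname{Max}\mathcal S:=-\operatorname{Min}(-\mathcal S).$$

Square brackets denote the image of a set. For a set-valued map this means the union of the values.

Fix $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times n}$ and $b\in\mathbb R^m$. The primal problem, with *upper image* $\mathcal M$, is

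$$\text{(P)}\qquad \operatorname{Min}\mathcal M,\qquad \mathcal M:=M[\mathcal X]+\mathbb R^q_+,\qquad \mathcal X:=\{x\in\mathbb R^n\mid Ax\ge b\}.$$

With $\mathcal H(u,c):=\{y\in\mathbb R^q\mid c^Ty=b^Tu\}$, the dual problem is

$$\text{(D)}\qquad \operatorname{Max}\mathcal H[\mathcal U],\qquad \mathcal U:=\{(u,c)\in\mathbb R^m_+\times\mathbb R^q_+\mid A^Tu=M^Tc,\ k^Tc=1\}.$$

A point $(u,c)\in\mathcal U$ is a *solution* of (D) if $\mathcal H(u,c)$ meets $\operatorname{Max}\mathcal H[\mathcal U]$. Let $\mathcal E$ be the set of solutions that are vertices (extreme points) of $\mathcal U$; in [7] it is called $\operatorname{ExtrSol}(\mathrm D)$. We put

$$\mathcal N:=\mathcal H[\mathcal U]-\mathbb R^q_+,\qquad \mathcal B:=\mathcal M\cap\mathcal H[\mathcal E].$$

We begin with weak duality.

**Lemma 1.** *If $y\in\mathcal M$ and $(u,c)\in\mathcal U$, then $c^Ty\ge b^Tu$. There are no $y\in\operatorname{cl}\mathcal M$ and $y'\in\operatorname{cl}\mathcal N$ with $y<y'$.*

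*Proof.* If $y\ge Mx$ with $x\in\mathcal X$, then $c^Ty\ge c^TMx=u^TAx\ge b^Tu$.

Since $y<y'$ is an open condition, it suffices to exclude it for $y\in\mathcal M$ and $y'\in\mathcal N$. For such points some $(u,c)\in\mathcal U$ satisfies $c^Ty'\le b^Tu\le c^Ty$. As $c\ge0$ and $c\ne0$, this rules out $y<y'$. □

A system of inequalities is *minimally infeasible* if it has no solution but every proper subsystem has one. Every finite infeasible system contains such a subsystem.

**Lemma 2.** *Let $f_1,\dots,f_r$ be affine functions on $\mathbb R^n$ such that the system $f_1(x)\le0,\dots,f_r(x)\le0$ is minimally infeasible. Then $\sum_i\lambda_if_i\equiv1$ for some vector $\lambda>0$. Every $\mu\in\mathbb R^r$ for which $\sum_i\mu_if_i$ is constant is a multiple of $\lambda$.*

*Proof.* For each $i$ choose a point $x^i$ satisfying all inequalities other than the $i$-th. Any such point has $f_i(x^i)>0$.

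For $j=1,\dots,r$ in turn, move every $x^i$ with $i\ne j$ along the segment towards $x^j$ until $f_j(x^i)=0$. This is possible because $f_j(x^i)\le0<f_j(x^j)$. For $l\ne i,j$, the function $f_l$ is nonpositive at both ends of the segment, and zero at both ends if $l<j$. Thus the new $x^i$ still satisfies all inequalities other than the $i$-th, and the zeros from earlier rounds are kept. At the end,

$$f_i(x^i)>0,\qquad f_j(x^i)=0\quad(j\ne i).$$

Evaluation at $x^i$ now shows that

$$\sum_j\mu_jf_j\equiv\gamma\quad\Longrightarrow\quad \mu_i=\gamma/f_i(x^i)\ \text{ for all } i. \tag{1}$$

The linear *equations* $f_1(x)=\dots=f_r(x)=0$ have no solution, so Gaussian elimination gives some $\lambda\in\mathbb R^r$ with $\sum_i\lambda_if_i\equiv1$. Both assertions follow from (1). □

We apply this to the inequalities that express membership in $\mathcal M$.

**Lemma 3.** (a) *If $\mathcal X\ne\emptyset$, there is a finite, possibly empty, set $\mathcal V$ of vertices of $\mathcal U$ such that*

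$$\mathcal M=\{y\in\mathbb R^q\mid c^Ty\ge b^Tu\ \text{ for all }(u,c)\in\mathcal V\}. \tag{2}$$

(b) *If $\mathcal X=\emptyset$, then $\mathcal H[\mathcal U]+tk\subseteq\mathcal H[\mathcal U]$ for all $t\ge0$.*

*Proof.* (a) Let $y\notin\mathcal M$. Then the $m+q$ inequalities

$$b-Ax\le0,\qquad Mx-y\le0$$

have no solution $x$. Combining their left-hand sides with coefficients $(u,c)$ gives the function

$$x\mapsto b^Tu-c^Ty+(M^Tc-A^Tu)^Tx. \tag{3}$$

Let $I$ be the index set of a minimally infeasible subsystem. Extend the vector $\lambda$ of Lemma 2 by zeros to a vector $(u,c)\ge0$. Since $\mathcal X\ne\emptyset$, the set $I$ contains one of the last $q$ indices. Hence $c\neq0$, and we rescale $(u,c)$ so that $k^Tc=1$. The function (3) is then a positive constant. Therefore $(u,c)\in\mathcal U$ and $c^Ty<b^Tu$.

Moreover, $(u,c)$ is the *only* point of $\mathcal U$ that vanishes outside $I$. Indeed, any such point makes (3) constant, so it is a multiple of $(u,c)$ by Lemma 2, and the normalization forces the factor to be $1$.

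If $(u,c)$ is a proper convex combination of two points of $\mathcal U$, then both vanish outside $I$, because they are nonnegative. So both equal $(u,c)$, which is therefore a vertex. Since $I$ determines this vertex, only finitely many vertices arise as $y$ ranges over $\mathbb R^q\setminus\mathcal M$. Let $\mathcal V$ consist of them. Then "$\supseteq$" in (2) holds by construction, and "$\subseteq$" by Lemma 1.

(b) Lemma 2, applied to a minimally infeasible subsystem of $b-Ax\le0$, gives $\bar u\ge0$ with $A^T\bar u=0$ and $b^T\bar u=1$. For $(u,c)\in\mathcal U$ and $t\ge0$ we get $(u+t\bar u,c)\in\mathcal U$ and $\mathcal H(u+t\bar u,c)=\mathcal H(u,c)+tk$. □

The next lemma computes all the required weakly minimal and weakly maximal sets at once.

**Lemma 4.** *Let $\mathcal X\ne\emptyset$ and $\mathcal U\ne\emptyset$. Then $\mathcal B$ meets every line $y+\mathbb Rk$, and*

$$\operatorname{Min}\mathcal S=\mathcal B=\operatorname{Max}\mathcal T\qquad\text{whenever}\quad \mathcal B\subseteq\mathcal S\subseteq\operatorname{cl}\mathcal M,\quad \mathcal B\subseteq\mathcal T\subseteq\operatorname{cl}\mathcal N.$$

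*Proof.* By Lemma 1, $\mathcal M$ lies in a half-space, so the set $\mathcal V$ in (2) is nonempty. Given $y\in\mathbb R^q$, put

$$t:=\max_{(u,c)\in\mathcal V}\,(b^Tu-c^Ty),$$

and let $(u^0,c^0)$ attain the maximum. Since $c^Tk=1$ on $\mathcal V$, the point $y+tk$ lies in $\mathcal H(u^0,c^0)$ and, by (2), in $\mathcal M$. By Lemma 1 it is weakly maximal in $\mathcal H[\mathcal U]$. Hence $(u^0,c^0)\in\mathcal E$ and $y+tk\in\mathcal B$.

As $\mathcal B\subseteq\mathcal M\cap\mathcal N$, Lemma 1 shows that $\operatorname{Min}\mathcal S$ and $\operatorname{Max}\mathcal T$ both contain $\mathcal B$. Each has at most one point on any line $y+\mathbb Rk$, because two distinct points of such a line are comparable under $<$. Since $\mathcal B$ already has a point on every such line, both sets equal $\mathcal B$. □

We obtain the main theorem, [7, Theorem 13]. It needs no feasibility assumption.

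**Theorem 5.** *For all $A$, $M$ and $b$,*

$$\operatorname{Min}\mathcal M=\operatorname{bd}\mathcal M=\bigcup_{(u,c)\in\mathcal E}\bigl(\mathcal H(u,c)\cap\mathcal M\bigr)=\operatorname{Max}\mathcal H[\mathcal E]=\operatorname{Max}\mathcal H[\mathcal U].$$

*Proof.* If $\mathcal X=\emptyset$, then $\mathcal M=\emptyset$. Lemma 3(b) gives $\operatorname{Max}\mathcal H[\mathcal U]=\emptyset$, and hence $\mathcal E=\emptyset$. If $\mathcal X\ne\emptyset$ and $\mathcal U=\emptyset$, then $\mathcal M=\mathbb R^q$ by (2). In both cases all five sets are empty.

Otherwise Lemma 4 shows that the first, fourth and fifth sets equal the third, which is $\mathcal B$. Finally, $\mathcal M+\mathbb R^q_+=\mathcal M$ gives $\operatorname{int}\mathcal M=\mathcal M+\operatorname{int}\mathbb R^q_+$, and $\mathcal M$ is closed by (2). Thus $\operatorname{Min}\mathcal M=\mathcal M\setminus\operatorname{int}\mathcal M=\operatorname{bd}\mathcal M$. □

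In [7, Theorem 5], strong duality is also expressed through the scalar problems

$$(\mathrm P_2(y))\quad \min\{z\mid x\in\mathcal X,\ z\in\mathbb R,\ Mx\le y+zk\},\qquad (\mathrm D_2(y))\quad \max\{b^Tu-c^Ty\mid(u,c)\in\mathcal U\}.$$

**Corollary 6.** *For $y\in\mathbb R^q$, each of the following conditions implies the others:*

(i) *$y\in\operatorname{Min}\mathcal M$;*

(ii) *$(\mathrm P_2(y))$ has an optimal solution with value $0$;*

(iii) *$(\mathrm D_2(y))$ has an optimal solution with value $0$;*

(iv) *$y\in\operatorname{Max}\mathcal H[\mathcal U]$.*

*Proof.* Condition (ii) says that $y\in\mathcal M$ and $y+zk\notin\mathcal M$ for all $z<0$. This restates (i), since $\mathcal M+\mathbb R^q_+=\mathcal M$. Condition (iii) says that $y\in\mathcal H[\mathcal U]$ and $c^Ty\ge b^Tu$ for all $(u,c)\in\mathcal U$. This restates (iv), since $\mathcal H(u,c)$ contains a point $y'>y$ exactly when $c^Ty<b^Tu$. Theorem 5 gives (i)⇔(iv). □

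## 3 Lattice theoretical formulation

### 3.1 The lattice of self-infimal sets

We use the setting of [7, Section 3]. For $\mathcal S\subseteq\mathbb R^q$ put

$$\operatorname{Inf}\mathcal S:=\begin{cases}\{+\infty\}&\text{if }\mathcal S=\emptyset,\\ \{-\infty\}&\text{if }\mathcal S+\mathbb R^q_+=\mathbb R^q,\\ \operatorname{Min}\operatorname{cl}(\mathcal S+\mathbb R^q_+)&\text{otherwise,}\end{cases}\qquad \operatorname{Sup}\mathcal S:=-\operatorname{Inf}(-\mathcal S).$$

The space $\mathcal I$ consists of a least element $\{-\infty\}$, a greatest element $\{+\infty\}$, and all $\mathcal S\subseteq\mathbb R^q$ with $\operatorname{Inf}\mathcal S=\mathcal S$. The latter are ordered by

$$\mathcal S\preccurlyeq\mathcal T\quad:\Longleftrightarrow\quad\mathcal S+\operatorname{int}\mathbb R^q_+\supseteq\mathcal T+\operatorname{int}\mathbb R^q_+.$$

Löhne and Tammer [13] showed that $\mathcal I$ is a complete lattice in which every family of elements $\mathcal S_\alpha\subseteq\mathbb R^q$ satisfies

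$$\inf_\alpha\mathcal S_\alpha=\operatorname{Inf}\bigcup_\alpha\mathcal S_\alpha,\qquad \sup_\alpha\mathcal S_\alpha=\operatorname{Sup}\bigcup_\alpha\mathcal S_\alpha. \tag{4}$$

This general fact does not concern linear programs and is likewise quoted in [7]. We use it only to read off what $\inf$ and $\sup$ mean.

The primal objective becomes $P(x):=Mx+\operatorname{bd}\mathbb R^q_+$. Adding $\mathbb R^q_+$ to $P(x)$ gives the closed orthant $Mx+\mathbb R^q_+$. Adding it to $\mathcal H(u,c)$, where $(u,c)\in\mathcal U$, gives a closed half-space. In both cases $\operatorname{Min}$ returns the original set, so both objectives take values in $\mathcal I$. Note also that $P[\mathcal X]+\mathbb R^q_+=\mathcal M$.

### 3.2 Duality and attainment in vertices

The following statement combines [7, Theorems 19 and 20].

**Theorem 7** (strong duality and dual attainment)**.** *Suppose that $\mathcal X\neq\emptyset$ or $\mathcal U\ne\emptyset$. Then*

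$$\sup_{(u,c)\in\mathcal U}\mathcal H(u,c)=\inf_{x\in\mathcal X}P(x).$$

(i) *If both sets are nonempty, the common value is a nonempty subset of $\mathbb R^q$ and equals*

$$\operatorname{Min}P[\mathcal X]=\operatorname{Max}\mathcal H[\mathcal U]=\sup_{(u,c)\in\mathcal E}\mathcal H(u,c).$$

(ii) *If $\mathcal X=\emptyset$, the common value is $\{+\infty\}$.*

(iii) *If $\mathcal U=\emptyset$, the common value is $\{-\infty\}$.*

*Proof.* (i) By Lemma 4 there is a point $y\in\mathcal B$. Lemma 1 gives $y-k\notin\mathcal M$ and $y+k\notin\mathcal N$. By (4), the infimum over $\mathcal X$ and the suprema over $\mathcal U$ and $\mathcal E$ are therefore

$$\operatorname{Min}\operatorname{cl}\mathcal M,\qquad \operatorname{Max}\operatorname{cl}\mathcal N,\qquad \operatorname{Max}\operatorname{cl}(\mathcal H[\mathcal E]-\mathbb R^q_+).$$

By Lemma 4, these three sets and $\operatorname{Max}\mathcal H[\mathcal U]$ all equal $\mathcal B$. So does $\operatorname{Min}P[\mathcal X]$, because $\mathcal B\subseteq P[\mathcal X]\subseteq\mathcal M$. For the first inclusion, note that each $y\in\mathcal B$ satisfies $y\ge Mx$ for some $x\in\mathcal X$, while Lemma 1 excludes $y>Mx$.

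(ii) The infimum is $\operatorname{Inf}\emptyset=\{+\infty\}$. Since $\mathcal U\ne\emptyset$, Lemma 3(b) gives $\mathcal N=\mathbb R^q$, so the supremum is $\{+\infty\}$ too.

(iii) The supremum is $\operatorname{Sup}\emptyset=\{-\infty\}$. Since $\mathcal X\ne\emptyset$, equation (2) gives $\mathcal M=\mathbb R^q$, so the infimum is $\{-\infty\}$ too. □

## 4 An example from portfolio selection

An investor puts a fraction $x\in[0,1]$ of her capital into an asset that returns $3$ or $-1$ percent with equal probability, and keeps the rest in cash. In percent, the negative expected return is $-x$ and the Conditional Value at Risk at level $1/2$ is $x$. This is problem (P) with $M=(-1,1)^T$, $A=(1,-1)^T$ and $b=(0,-1)^T$.

A target $y$ belongs to $\mathcal M$ exactly when the system $0\le x\le1$, $-y_1\le x\le y_2$ is solvable. A minimally infeasible subsystem consists of one lower and one upper bound, and the proof of Lemma 3 yields the following vertices.

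| Conflicting bounds | Vertex $(u;c)$ | Inequality in (2) |
|---|---|---|
| $0\le x,\ x\le y_2$ | $(1,0;\,0,1)$ | $y_2\ge0$ |
| $-y_1\le x,\ x\le1$ | $(0,1;\,1,0)$ | $y_1\ge-1$ |
| $-y_1\le x,\ x\le y_2$ | $(0,0;\,\tfrac12,\tfrac12)$ | $\tfrac12(y_1+y_2)\ge0$ |

Each vertex records one reason why a target can fail: it allows too little risk, it demands too much return, or its two demands are incompatible. The common optimal value of (P) and (D) consists of the segment from $(-1,1)$ to $(0,0)$ and the half-lines $\{-1\}\times[1,\infty)$ and $[0,\infty)\times\{0\}$.
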